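# Local Optimality of the Proximal Shamanskii Method for Black-Box Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Shamanskii method of Adler, Hu and Lin minimizes $f+r$ by solving $n$ scaled proximal subproblems per matrix factorization. Started within a small distance $\delta$ of the solution, it has error at most $(C\delta)^{(n+1)^k(l+1)}$ after $nk+l$ subproblems. We prove that this exponent is optimal among all randomized methods that know $f$ completely but are charged for each access to $r$. The lower bound holds in every dimension, against a suitable random $r$, near every point where $f$ is $C^3$ with positive definite Hessian and nonzero third derivative. If the third derivative is a nonsingular cubic form, the bound survives free metric corrections of rank $d-1$. We also treat separable losses whose second and third derivatives are locally bounded away from zero, such as the Poisson loss. For these, with high probability, the same exponent is optimal during the first $d/5$ calls when $r$ is a uniformly random well-conditioned quadratic.

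## I. Introduction

This paper concerns the local complexity of the composite problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\tag{1}$$

in which $f$ is convex and smooth and $r$ is proper, closed and convex. Regularized regression and constrained control problems have this form.

Proximal Newton-type methods [3] spend their effort on two operations: preparing a metric $H$, typically by a factorization, and solving a proximal subproblem in that metric. Adler, Hu and Lin [1], extending Shamanskii's scheme [2], use each factorization for $n$ subproblems. They obtain the error exponent $(n+1)^k(l+1)$ at iteration $nk+l$, and hence the order $\sqrt[n]{n+1}$.

Their method leaves many options unused. One could put higher derivatives of $f$ into the linear term of the subproblem, extrapolate from earlier iterates, factorize at a predicted point, or randomize. One could also correct the factorization by cheap low-rank updates [4]. This raises the following question:

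> *Can any such device improve the exponent without using more factorizations or more subproblems?*

We show that it cannot when $r$ is a black box. The competing method receives all of $f$ for free, and only its factorizations and its calls to $r$ are counted. There are three results.

1. The exponent of [1] is optimal at every iteration and for each individual $f$, near any point with positive definite Hessian and nonzero third derivative (Theorem 3 and Proposition 4).
2. Near such a point, the method of [1] with the best period has optimal total cost up to an additive constant. Under a generic condition on the third derivative, this remains true when a change of metric is priced in proportion to its rank (Corollary 6).
3. For a class of separable losses, most well-conditioned quadratic regularizers are hard for $d/5$ calls (Theorem 8).

**Related works:** Classical bounds on the order of convergence count evaluations of a scalar function and its derivatives [5], [6]. For systems, Brent [7] optimized the period within particular families of methods. The King–Werner method [8] has order $1+\sqrt2$ per Jacobian. It uses two solves per factorization, so it is consistent with our bound of $3$.

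In optimization, [9] and [10] prove lower bounds containing a term of order $\log\log(1/\varepsilon)$. These hold up to a constant factor and so do not determine an order of convergence. Doikov, Chayti and Jaggi [11] give global rates for lazy Hessian updates. Recent lower bounds address global convex rates [12] and the search for stationary points [13]. In these lower bounds the smooth function is hidden and chosen by the adversary. Woodworth and Srebro [14] allow proximal oracles, but only in the Euclidean metric. We know of no earlier lower bound on the order per factorization.

Our first proof uses nested perturbations, in the tradition of [5] and [15]. The second tracks the conditional law of a hidden matrix, as is done for matrix–vector queries in [16]. Its averaging over semidefinite shifts is in the spirit of Wegner's estimate [17].

**Organization:** Section II fixes notation, and Section III describes the algorithms being compared. Section IV states the lower bounds, Section V applies them to regression losses, and Section VI concludes. All proofs are in the appendix.

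## II. Preliminaries

**Notation:** Norms are Euclidean for vectors and spectral for matrices. The closed ball of radius $h$ about $x$ is $\mathbb B_h(x)$, and $\sigma_j(X)$ is the $j$-th largest singular value of $X$. For $H\succ0$,

$$\operatorname{prox}_r^H(z)=\arg\min_x\ \{r(x)+\tfrac12(x-z)^\top H(x-z)\}.$$

The minimizer of (1) is $x^*$.

**The smooth part:** We work near a known point $\bar x$.

**Assumption 1.** The function $f$ is convex and differentiable on $\mathbb R^d$, is $C^3$ near $\bar x$, and satisfies $\nabla^2f(\bar x)\succ0$.

Fix $\delta_0,m,\ell>0$ and $\rho\ge1$ such that, on $\mathbb B_{2\delta_0}(\bar x)$, the Hessian is $\rho$-Lipschitz and $mI\preceq\nabla^2f\preceq\ell I$. Let $S_v$ be the derivative of $\nabla^2 f$ at $\bar x$ in direction $v$.

We call $\nabla^3f(\bar x)$ *nonsingular* if $S_ww\ne0$ for all $w\neq0$. Equivalently, the associated cubic form has no real critical point other than the origin. A generic cubic form has this property.

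**Definition 1.** The order of convergence of estimates $\hat x_t$ is $\limsup_{t\to\infty}\big(\log^+(1/\|\hat x_t-x^*\|)\big)^{1/t}$.

## III. Algorithms

### A. Generic methods with a factorization budget

A *reuse rule* assigns to each $H\succ0$ a set $\mathcal M(H)$ of symmetric matrices containing $H$. These are the metrics that become available once $H$ is factorized. We require $\operatorname{dist}(A,\mathcal M(H))$ to be a Borel function of $(A,H)$. Three rules are of interest, with $0\le s\le d-1$:

- *Rank-$s$ corrections:* $\mathcal M(H)=\{H+L:\operatorname{rank}L\le s\}$. The case $s=0$ is *plain reuse*.
- *Rescaling with rank-$s$ corrections:* $\mathcal M(H)=\{\alpha H+L:\alpha>0,\ \operatorname{rank}L\le s\}$.
- *Spectral reuse:* $\mathcal M(H)$ consists of all matrix functions of $H$. This includes the shifts $H+\lambda I$ used in [11].

**Definition 2.** A *method* knows $f$ and $\bar x$. In each round $t=0,1,\ldots$ it does the following.

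1. It announces an estimate $\hat x_t\in\mathbb R^d$.
2. It may factorize one positive definite matrix. It must do so in round $0$.
3. It makes one call, of either of two kinds.
   - A *proximal call* submits $z$ and a metric $H\succ0$ made available by any factorization so far. It returns $x=\operatorname{prox}_r^H(z)$ and $r(x)$.
   - An *evaluation call* submits $z$. It returns the point $x=z$, the value $r(z)$ and a subgradient there.

All choices are arbitrary Borel functions of the earlier answers and an independent random seed.

Let $t'\le t$ be the latest round with a factorization, and define

$$a_0=1,\qquad a_{t+1}=a_t+a_{t'}.\tag{2}$$

If the factorizations divide the first $t$ calls into blocks of lengths $n_1,\ldots,n_k$, then $a_t=\prod_i(n_i+1)$. For period $n$ this gives $a_{nk+l}=(n+1)^k(l+1)$, where $0\le l<n$. The schedule may be adaptive, in which case $a_t$ is random.

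### B. The proximal Shamanskii method

With unit steps, the method of [1] starts at $x_0=\bar x$ and sets

$$H_t=\nabla^2f(x_{t'}),\qquad x_{t+1}=\operatorname{prox}_r^{H_t}\big(x_t-H_t^{-1}\nabla f(x_t)\big).\tag{3}$$

It needs only plain reuse. The following bound is proved in [1] for periodic schedules, and the same argument covers all schedules.

**Proposition 2.** Under Assumption 1, let $C=\max\{1,3\rho/(2m)\}$ and $\|\bar x-x^*\|\le\delta\le\min\{\delta_0,1/C\}$. Then (3) satisfies $\|x_t-x^*\|\le(C\delta)^{a_t}$ for all $t$.

## IV. Lower bounds

A lower bound requires that one factorization cannot supply all nearby Hessians. The next definition quantifies this.

**Definition 3.** A reuse rule is *porous* for $f$ at $\bar x$ if there are $\sigma,\delta_1>0$ with the following property. For every $H\succ0$, every ball of radius $h$ inside $\mathbb B_{\delta_1}(\bar x)$ contains a point $y$ with $\operatorname{dist}(\nabla^2f(y),\mathcal M(H))\ge\sigma h$.

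**Theorem 3.** Let Assumption 1 hold and let the reuse rule be porous. For every sufficiently small $\delta>0$ there is a random function $r$ with the following properties.

1. It is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient, and $\|x^*-\bar x\|\le\delta$.
2. For every $p\in(0,1)$, every method satisfies, with probability at least $1-p$,
$$\|\hat x_t-x^*\|\ge(c\delta)^{a_t}\qquad\text{for all }t\ge0.$$

The constant $c>0$ depends only on $f$, $\bar x$, the rule and $p$.

Thus one distribution of regularizers works against all methods and all schedules. Porosity can be checked from the derivatives at $\bar x$.

**Proposition 4.** Under Assumption 1:

(a) Rank-$s$ corrections are porous if there is no subspace of dimension $d-s$ on which all the quadratic forms $S_v$ vanish. This holds for $s=0$ if $\nabla^3f(\bar x)\ne0$, and for $s=d-1$ if $\nabla^3f(\bar x)$ is nonsingular.

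(b) Rescaling with rank-$s$ corrections is porous if there is no subspace of dimension $d-s$ on which every form $S_v$ is a multiple of $\nabla^2f(\bar x)$. This holds for $s=0$ if $d\ge2$ and $\nabla^3f(\bar x)\ne0$.

(c) Spectral reuse is porous if some $S_v$ does not commute with $\nabla^2f(\bar x)$.

**Remark 5.** Conditions of this kind are needed. If $f$ is quadratic, one call solves (1). Corrections of rank $d$, or rescaling when $d=1$, make every Hessian available after one factorization and allow the exponent $2^t$. So does spectral reuse when $f$ is separable.

Now let a call cost $1$ and a factorization cost $\kappa\ge0$, and put

$$\omega(\kappa)=\min_{n\in\{1,2,\ldots\}}\frac{n+\kappa}{\log(n+1)}.$$

**Corollary 6.** In the setting of Theorem 3, with $\delta$ sufficiently small, each of the following holds almost surely.

(a) A method that makes at most $t/n+o(t)$ factorizations in $t$ rounds has order at most $\sqrt[n]{n+1}$.

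(b) A method needs cost at least $\omega(\kappa)\log\log(1/\varepsilon)-O(1)$ to reach error $\varepsilon$. Method (3) with the best period needs at most $\omega(\kappa)\log\log(1/\varepsilon)+O(1)$.

(c) If $\nabla^3f(\bar x)$ is nonsingular and $r$ is chosen for rank-$(d-1)$ corrections, then (b) also holds for methods that use arbitrary metrics and pay only $\kappa\operatorname{rank}(H-H')/d$ to pass from $H'$ to $H$.

The $O(1)$ terms may be random but do not depend on $\varepsilon$.

The regularizer in Theorem 3 has structure at infinitely many scales. Our second theorem shows that in high dimension an ordinary quadratic suffices. Here $\bar x=0$.

**Assumption 7.** We have $f(x)=\sum_{i=1}^d\phi_i(x_i)$, with each $\phi_i$ convex and $C^3$. For some $\ell\ge2$, both $\phi_i''$ and $|\phi_i'''|$ lie in $[1/\ell,\ell]$ on the interval $[-1/\ell,1/\ell]$.

**Theorem 8.** Under Assumption 7, fix a known vector $b$ with $\delta:=\|\nabla f(0)+b\|\in(0,1/(2\ell)]$. Let

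$$r(x)=\tfrac12x^\top Qx+b^\top x,\qquad Q\text{ uniform on }\mathcal K=\{Q=Q^\top:\|Q-I\|\le\tfrac12\}.$$

Let $T\ge1$, $5T+2s\le d$ and $p\in(0,1)$. Every method with rank-$s$ corrections satisfies, with probability at least $1-p$,

$$\|\hat x_t-x^*\|\ge\big((cp/d^2)^{30}\,\delta\big)^{a_t}\qquad\text{for all }t\le T,$$

where $c>0$ depends only on $\ell$.

**Remark 9.** For $\delta\le1/(3\ell^2)$, Proposition 2 gives the upper bound $(3\ell^2\delta)^{a_t}$ on these problems. The exponents agree, and the bases differ by a factor polynomial in $d/p$, which we have not optimized. A horizon $T=O(d)$ is necessary, since $d$ evaluation calls reveal $Q$.

## V. Examples

### A. Poisson regression

Let $f(x)=\sum_i(e^{w_i^\top x}-y_iw_i^\top x)$, where the $w_i$ span $\mathbb R^d$. Suppose that some $v$ satisfies $w_i^\top v>0$ for all $i$, as happens when the model has an intercept. At every $\bar x$,

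$$S_v=\sum_ie^{w_i^\top\bar x}(w_i^\top v)\,w_iw_i^\top\succ0.$$

Hence $v^\top S_ww=w^\top S_vw>0$ for $w\ne0$. The third derivative is nonsingular, and all of Corollary 6 applies.

The loss $\sum_i(e^{x_i}-y_ix_i)$ satisfies Assumption 7 with $\ell=2$. Theorem 8 then concerns the posterior mode of a Poisson model with a Gaussian prior. A proximal call is a linear solve with $H+Q$, and an evaluation call is a product with $Q$.

### B. Logistic regression

Let $f(x)=\sum_i\log(1+e^{-y_iw_i^\top x})$ with $y_i=\pm1$ and spanning data. This function is analytic, has positive definite Hessian, and is not quadratic. Its third derivative is therefore nonzero on an open dense set. At every point of that set, Theorem 3 applies with plain reuse, and also with free rescaling if $d\ge2$.

## VI. Conclusions

For a black-box regularizer, and under the nondegeneracy conditions above, the proximal Shamanskii method has the best possible local exponent for its numbers of factorizations and subproblems. Complete knowledge of the smooth part does not improve it. The bounds do not restrict methods that exploit an explicit formula for $r$, such as the $\ell_1$-norm, and they do not address the global phase. Extending Theorem 8 to nonseparable losses remains open.

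## Appendix

### A. Proof of Proposition 2

Write $e_t=\|x_t-x^*\|$, and suppose inductively that $e_t\le\cdots\le e_0\le\delta$. The optimality conditions for $x_{t+1}$ and $x^*$, together with the monotonicity of $\partial r$, give

$$me_{t+1}\le\|\nabla f(x^*)-\nabla f(x_t)-H_t(x^*-x_t)\|\le\rho e_t(e_{t'}+e_t/2).$$

Hence $Ce_{t+1}\le(Ce_t)(Ce_{t'})\le Ce_t$, which continues the induction. By (2), $Ce_t\le(C\delta)^{a_t}$. ∎

### B. Proof of Theorem 3

For a proximal call $(H,z)$, put $J=(I+H)^{-1}$. For an evaluation call at $z$, put $J=0$. Define

$$\Psi(y)=(I-J)(y-z)+J\nabla r(y),\qquad\Phi(y)=(I-J)(y-z)-J\nabla f(y).$$

The map $\Phi$ is determined by the call and does not involve $r$. Both lower bounds rest on the following lemma.

**Lemma 10.** Suppose that $\nabla r-\mathrm{id}$ is $\frac12$-Lipschitz.

(i) The map $\Psi$ is $\frac32$-Lipschitz, the returned point $x$ is its unique zero, and $\Psi(x^*)=\Phi(x^*)$. In particular, $\|x-x^*\|\ge\frac23\|\Phi(x^*)\|$.

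(ii) For an evaluation call, $D\Phi=I$. For a proximal call and a point $y$ with $\|\nabla^2f(y)\|\le\ell$,

$$\sigma_j(D\Phi(y))\ge\min\Big\{\frac12,\ \frac{\sigma_j(H-\nabla^2f(y))}{2(1+\ell)}\Big\}\qquad\text{for all }j.$$

*Proof.* (i) Since $\|J\|\le1$, the map $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz. So $\Psi$ is injective and $\frac32$-Lipschitz. For a proximal call, multiplying $\nabla r(x)+H(x-z)=0$ by $J$ gives $\Psi(x)=0$. For an evaluation call this is immediate. Finally, $\nabla r(x^*)=-\nabla f(x^*)$.

(ii) Put $A=\nabla^2f(y)$ and $X=D\Phi(y)=I-J(I+A)$. For a proximal call, $(I+H)X=H-A$. This can be rewritten as

$$(H-A)(I-X)=(I+A)X.$$

Suppose that $\sigma_j(X)\le\frac12$. Take a subspace $W$ of dimension $d-j+1$ on which $\|Xw\|\le\sigma_j(X)\|w\|$. On $W$ we have $\|(I-X)w\|\ge\|w\|/2$. Hence $(I-X)W$ has the same dimension, and $H-A$ has norm at most $2(1+\ell)\sigma_j(X)$ on it. The min–max principle finishes the proof. ∎

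**The random regularizer.** Fix a smooth function $\chi$ equal to $1$ on $\mathbb B_{1/2}(0)$ and to $0$ outside $\mathbb B_1(0)$. Choose $C_\chi$ so that the Hessian of $x\mapsto\chi(x)w^\top x$ has norm at most $C_\chi\|w\|$ for every $w$. Set

$$\theta=\min\Big\{\frac14,\frac1{2C_\chi(1+\ell)}\Big\},\qquad q=\min\Big\{\frac\theta{20},\frac{\sigma\theta}{12\rho(1+\ell)}\Big\},$$

and let $\delta\le\min\{\delta_0,\delta_1,1/(4\rho)\}$. Draw $\xi_0,\xi_1,\ldots$ independently and uniformly from $\mathbb B_1(0)$, and define

$$h_j=\delta q^j,\qquad u_0=\bar x,\qquad u_{j+1}=u_j+\theta h_j\xi_j,\qquad B_j=\mathbb B_{h_j}(u_j).$$

Then $B_{j+1}\subset\mathbb B_{h_j/2}(u_j)$, so the balls shrink to a point $u_\infty$. With $w_j=u_j+\nabla f(u_j)$, put

$$\psi_j(x)=\chi\Big(\frac{x-u_j}{h_j}\Big)(w_{j+1}-w_j)^\top(x-u_j),\qquad r(x)=\tfrac12\|x-w_0\|^2-\sum_{j\ge0}\psi_j(x).$$

We have $\|w_{j+1}-w_j\|\le(1+\ell)\theta h_j$. So the series and its gradient converge uniformly, and $\|\nabla^2\psi_j\|\le\frac12$. The Hessian of $\psi_j$ vanishes outside the annulus $h_j/2<\|x-u_j\|<h_j$, and these annuli are disjoint. Hence $\nabla r-\mathrm{id}$ is $\frac12$-Lipschitz.

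Since $\nabla\psi_j(u_\infty)=w_{j+1}-w_j$, the gradients telescope to $\nabla r(u_\infty)=-\nabla f(u_\infty)$. Thus $x^*=u_\infty$, and the first assertion holds.

Outside $B_j$, the function $r$ agrees with its truncation to the terms $\psi_0,\ldots,\psi_{j-1}$. By the uniqueness in Lemma 10(i), a call whose returned point lies outside $B_j$ has the same answer for this truncation. That answer is determined by $\xi_0,\ldots,\xi_{j-1}$.

**Revealing the randomness.** Fix the seed of the method. We reveal the $\xi_i$ in order, in such a way that the revealed variables always determine the answers given so far. At *level* $i$, the variables $\xi_0,\ldots,\xi_{i-1}$ are known, and the current ball is $B_i$.

A *search* for a property consists of trials. A trial at level $i$ reveals $\xi_i$ and succeeds if all $y\in B_{i+1}$ have the property. The search ends at its first success.

A *target* is a point $y_0\in\mathbb B_{\theta h_i/2}(u_i)$, depending only on what is known, such that the trial succeeds whenever $\|u_{i+1}-y_0\|\le h_{i+1}$. If a target exists, the trial has conditional success probability at least $(q/\theta)^d$. To verify a target, it suffices to check the property at the points $y\in B_i$ with $\|y-y_0\|\le2h_{i+1}$.

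Round $t$ contains up to three searches.

*The estimate.* Search for the property $\|y-\hat x_t\|\ge h_{i+1}$. Some point of $\mathbb B_{\theta h_i/2}(u_i)$ has distance at least $\theta h_i/2\ge10h_{i+1}$ from $\hat x_t$, and it is a target.

*The factorization, if there is one.* If $H$ is factorized, search for the property

$$\operatorname{dist}(\nabla^2f(y),\mathcal M(H))\ge4\rho(1+\ell)h_{i+1}.$$

Porosity provides a point of $\mathbb B_{\theta h_i/2}(u_i)$ where this distance is at least $\sigma\theta h_i/2\ge6\rho(1+\ell)h_{i+1}$. Since the Hessian is $\rho$-Lipschitz, that point is a target.

Let $\beta$ be the radius at the end of the latest factorization search. Earlier factorization searches gave larger bounds on larger balls, and $2\rho\beta\le\frac12$. By Lemma 10(ii), every permitted call therefore satisfies

$$\|D\Phi(y)\|\ge2\rho\beta\qquad\text{on the current ball}.\tag{4}$$

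*The call.* Search for the property $\|\Phi(y)\|\ge4\beta h_{i+1}$. To find a target, let $G=\|D\Phi(u_i)\|$, attained at a unit vector $v$. By (4), $G\ge2\rho\beta\ge2\rho h_i$. The map $D\Phi$ is $\rho$-Lipschitz, so $\|D\Phi(y)-D\Phi(u_i)\|\le G/2$ on $B_i$.

It follows that the values of $\Phi$ at $u_i\pm\theta h_iv/2$ differ by at least $G\theta h_i/2$. One of these points, $y_0$, has $\|\Phi(y_0)\|\ge G\theta h_i/4\ge5Gh_{i+1}$. As $\Phi$ is $\frac32G$-Lipschitz on $B_i$, we get $\|\Phi(y)\|\ge2Gh_{i+1}\ge4\beta h_{i+1}$ whenever $\|y-y_0\|\le2h_{i+1}$. So $y_0$ is a target.

Suppose this search ends at radius $h$. By Lemma 10(i), the returned point is at distance at least $\frac83\beta h$ from $x^*$. Reveal further variables until the radius first becomes at most $\beta h$. The radius is then at least $q\beta h$, and the returned point lies outside the current ball. The answer is therefore determined, and the next round can begin.

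**Counting the trials.** Let $N_t$ be one plus the number of trials in round $t$. Let $v_t$ be $q^{N_t}$ times the radius at the start of that round. The searches give

$$\|\hat x_t-x^*\|\ge v_t,\qquad v_0=q^{N_0}\delta,\qquad v_{t+1}\ge q^{N_{t+1}}v_tv_{t'}.$$

Hence $v_t\ge q^{\mu_t}\delta^{a_t}$, where $\mu_0=N_0$ and $\mu_{t+1}=\mu_t+\mu_{t'}+N_{t+1}$.

Put $Z=\sup_t(N_0+\cdots+N_t)/(t+1)$. Let the first $t$ calls have block lengths $n_1,\ldots,n_k$, and set $t_i=n_1+\cdots+n_i$. Then

$$\mu_{t_i}\le(n_i+1)\mu_{t_{i-1}}+Z(t_i+1),\qquad a_{t_i}=(n_i+1)a_{t_{i-1}}.$$

With $\bar n=\max_{j\le i}n_j$, we have $t_i+1\le i(\bar n+1)$ and $a_{t_i}\ge2^{i-1}(\bar n+1)$. Dividing by $a_{t_i}$ and summing gives

$$\frac{\mu_t}{a_t}\le Z\Big(1+\sum_{i\ge1}i\,2^{1-i}\Big)=5Z.$$

Thus $\|\hat x_t-x^*\|\ge(q^{5Z}\delta)^{a_t}$ for all $t$.

It remains to bound $Z$. Conditionally on the past, the length of each search is dominated by a geometric variable with success probability $(q/\theta)^d$. Choose $\lambda>0$ so that the exponential moment of this variable at $\lambda$ is at most $2$. Then $\mathbb E\exp\big(\lambda\sum_{i\le t}(N_i-1)\big)\le8^{t+1}$, and so

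$$\Pr(Z>1+z)\le\sum_{t\ge0}(8e^{-\lambda z})^{t+1}.$$

Choose $z$ so that the right side is at most $p$, and take $c=q^{5(1+z)}$. ∎

### C. Proof of Proposition 4

Write $A=\nabla^2f(\bar x)$. Suppose the rule is not porous. Then there are matrices $H_k$ and balls $\mathbb B_{h_k}(u_k)\subset\mathbb B_{1/k}(\bar x)$ on which

$$\operatorname{dist}(\nabla^2f(y),\mathcal M(H_k))<h_k/k.$$

**Case (c).** For any unit vector $v$, the Hessians at $u_k$ and $u_k+h_kv$ lie within $o(h_k)$ of two commuting matrices. Their commutator is therefore $o(h_k)$. Dividing by $h_k$ gives $AS_v=S_vA$ in the limit, a contradiction.

**Cases (a) and (b).** Put $N_k=\lfloor\sqrt k\rfloor$ and $\eta_k=h_k/(N_k\sqrt d)$. The grid $u_k+\eta_k\{1,\ldots,N_k\}^d$ lies in the ball. At each grid point $y$,

$$\nabla^2f(y)=\alpha_yH_k+L_y+o(\eta_k),\qquad\operatorname{rank}L_y\le s,$$

uniformly in $y$, with $\alpha_y=1$ in case (a). Choose an orthogonal projector $P_y$ of rank $d-s$ with $L_yP_y=P_yL_y=0$.

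The projectors of this rank form a compact set. For large $k$, partition it into fewer than $N_k$ cells whose diameters tend uniformly to zero. Some cell contains $P_y$ for more than $N_k^{d-1}$ grid points. Along a subsequence, these cells converge to a projector $P$.

Fix a coordinate vector $e_i$. Only $N_k^{d-1}$ grid lines are parallel to it. So the chosen cell contains the projectors of two points $y$ and $y'=y+\tau e_i$ with $|\tau|\ge\eta_k$. Label them so that $\vartheta=\alpha_{y'}/\alpha_y\le1$. Multiplying by $P_y$ on the left and by $P_{y'}$ on the right removes both $L_y$ and $L_{y'}$. Hence

$$P_y\,\frac{\nabla^2f(y')-\nabla^2f(y)}{\tau}\,P_{y'}=\frac{\vartheta-1}{\tau}\,P_y\nabla^2f(y)P_{y'}+o(1).$$

The left side tends to $PS_{e_i}P$, and $P_y\nabla^2f(y)P_{y'}$ tends to $PAP\ne0$. Thus $PS_{e_i}P$ is a multiple of $PAP$. In case (a) it is zero, because $\vartheta=1$. This holds for every $i$, so the range of $P$ contradicts the hypothesis.

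**The special cases.** In (a), the case $s=0$ is immediate, and the case $s=d-1$ follows from $w^\top S_vw=v^\top S_ww$. In (b) with $s=0$, suppose $S_v=\mu(v)A$ for all $v$. The symmetry $S_vw=S_wv$ gives $\mu(v)w=\mu(w)v$. When $d\ge2$, this forces $\mu=0$, and so $\nabla^3f(\bar x)=0$. ∎

### D. Proof of Corollary 6

Let $p\to0$ in Theorem 3. Almost surely there is a finite $C'$ with $\log(1/\|\hat x_t-x^*\|)\le C'a_t$ for all $t$.

(a) With $k$ blocks, the arithmetic–geometric mean inequality gives $a_t\le(1+t/k)^k$. This bound increases with $k$. Substituting $k\le t/n+o(t)$ proves the claim.

(b) The cost of the first $t$ rounds is $\sum_i(n_i+\kappa)\ge\omega(\kappa)\log a_t$, which gives the lower bound. By Proposition 2, method (3) with period $n$ needs at most $\log\log(1/\varepsilon)/\log(n+1)+O(1)$ blocks. Each block costs $n+\kappa$.

(c) Simulate the given method using rank-$(d-1)$ corrections. Factorize its first metric, and afterwards factorize the current metric whenever its difference from the last factorized one has rank $d$. Between two such factorizations, the ranks of the changes sum to at least $d$. Allowing for the compulsory factorization in round $0$, the simulation costs at most $2\kappa$ more than the given method. Now apply (b). The upper bound persists, since (3) pays at most $\kappa$ per change of metric. ∎

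### E. Proof of Theorem 8

Fix the seed of the method. Constants in $O(\cdot)$ depend only on $\ell$. Put $\zeta=cp/d^2$, with $c$ sufficiently small in terms of $\ell$.

For every $Q\in\mathcal K$, the function $F$ is $\frac12$-strongly convex, so $\|x^*\|\le2\delta\le1/\ell$. On $\mathbb B_{1/\ell}(0)$, its Hessian is $\ell$-Lipschitz and has norm at most $2\ell$.

Let $V_t$ be the span of the points returned by the first $t$ calls, so that $\dim V_t\le t$. Each answer $x$ determines $\nabla r(x)$, and hence $Qx$. Conversely, by Lemma 10(i), any matrix in $\mathcal K$ that agrees with $Q$ on $V_t$ produces the same history. We call this set of matrices the *slice* of the history.

The quantity $\gamma_t=\inf_{v\in V_t}\|\nabla F(v)\|$ is determined by the history and is nonincreasing in $t$. It satisfies

$$\gamma_0=\delta,\qquad\tfrac12\operatorname{dist}(x^*,V_t)\le\gamma_t\le2\ell\operatorname{dist}(x^*,V_t).\tag{5}$$

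**Lemma 11.** Given the history, $Q$ has a density on its slice proportional to $\prod_i\det(H_i+Q)$. The product runs over some of the proximal calls made so far.

*Proof.* We use induction on $t$, starting from the uniform law. The slice is parametrized by the block $R$ of $Q$ on $V_t^\perp$. An evaluation call reveals a fixed linear function of $R$, so it only restricts the density.

A proximal call solves $(H+Q)x=Hz-b$. Let $u$ be the component of $x$ in $V_t^\perp$. The component in $V_t$ is a known affine function of $u$, and eliminating it gives

$$Yu=w,\qquad Y=\Sigma+R\succ0.$$

Here $\Sigma$ and $w$ are known, and $\det Y$ is a known multiple of $\det(H+Q)$.

If $w=0$, the call reveals nothing. Otherwise it reveals $u=Y^{-1}w\ne0$. The derivative of $Y\mapsto Y^{-1}w$ is the surjective map $E\mapsto-Y^{-1}Eu$ on symmetric matrices. Its normal Jacobian is $(\det Y)^{-1}$ times a positive function of $u$ alone. By the coarea formula, conditioning on $u$ restricts the density to $\{Y:Yu=w\}$ and multiplies it by $\det Y$. ∎

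The density therefore does not decrease when a positive semidefinite matrix is added within the slice. The next lemma describes how such a shift moves the solution. Write $K=\nabla^2F(x^*)^{-1}$.

**Lemma 12.** Let $g\perp V_t$ be a unit vector with $|g^\top x^*|\ge\zeta\operatorname{dist}(x^*,V_t)$. Let $0<\eta\le\zeta$ and $\tau\in[\zeta\eta,\eta]$. Suppose $Q+\tau gg^\top\in\mathcal K$, and let $y$ be the minimizer for this matrix. Then there is a scalar $h$ with

$$y-x^*=hKg+O(h^2),\qquad\zeta^3\eta\gamma_t\le|h|\le4\eta\gamma_t.$$

*Proof.* The optimality condition for $y$ reads $\nabla F(y)=hg$, where $h=-\tau g^\top y$. Strong convexity gives $\|y-x^*\|\le2|h|$, and Taylor's formula then gives the expansion. Also $|h+\tau g^\top x^*|\le2\tau|h|\le|h|/2$. So $|h|$ lies between $\frac23\tau|g^\top x^*|$ and $2\tau|g^\top x^*|$. The bounds follow from (5), the hypothesis on $g$, and $|g^\top x^*|\le\operatorname{dist}(x^*,V_t)$. ∎

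**Three bad events.** For the call in round $t<T$, the map $\Psi$ is affine and its restriction to $V_t$ is known. Let $P$ be the orthogonal projector whose kernel is the span of $\Psi(V_t)$. This kernel has dimension at most $t+1$. Put $X=D\Phi(x^*)$ and $j=s+2T$. Define the following events.

- $\mathsf E_t$, for $t\le T$: $\ \|\hat x_t-x^*\|<\zeta^9\gamma_t$.
- $\mathsf F_t$, for $t<T$: a matrix $H$ is factorized in round $t$, and $\sigma_j(H-\nabla^2f(x^*))<\zeta^9\gamma_t$.
- $\mathsf C_t$, for $t<T$: $\ \sigma_{2T}(X)\ge\zeta^{10}\gamma_{t'}$ and $\|P\Phi(x^*)\|<\zeta^{29}\gamma_t\gamma_{t'}$.

Let $\mathcal K'=\{Q\in\mathcal K:\|Q-I\|\le\frac12-\zeta\}$. We claim that each event, intersected with $\{Q\in\mathcal K'\}$, has probability at most $2\zeta$.

Condition on the first $t$ answers. This fixes $\hat x_t$, $H$, $\Phi$, $P$, $\gamma_t$ and $\gamma_{t'}$. We may assume $\gamma_t>0$, since otherwise the events are empty.

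Let $\Pi$ be the orthogonal projector onto $V_t^\perp$. Call a unit vector $g\in V_t^\perp$ *typical* for $Q$ if

$$|g^\top x^*|\ge\zeta\|\Pi x^*\|,\qquad|e_i^\top Kg|\ge\zeta\|\Pi Ke_i\|\ \text{ for all }i,\qquad\|PXKg\|\ge\zeta\|PXK\Pi\|.$$

The last condition is omitted when $t=T$.

The space $V_t^\perp$ has dimension at least four. For a uniform unit vector $g$ in it and any fixed unit vector $w$ in it, $\Pr(|g^\top w|<\zeta)\le\zeta\sqrt d$. Apply this to each of the $d+2$ conditions, using a top right singular vector of $PXK\Pi$ for the last. It follows that, for each $Q$, a uniform $g$ is typical with probability at least $\frac12$.

**A shift leaves the bad event.** Take $\eta=\zeta^3$ for $\mathsf E_t$ and $\mathsf F_t$, and $\eta=\zeta^{13}$ for $\mathsf C_t$. Suppose $Q\in\mathcal K'$ belongs to the event and $g$ is typical for $Q$. For $\tau\in[\zeta\eta,\eta]$, the matrix $Q+\tau gg^\top$ lies in the same slice. We show that it does not belong to the event.

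*Events $\mathsf E_t$ and $\mathsf F_t$.* At most $t$ indices $i$ satisfy $\|\Pi Ke_i\|<1/(2\ell\sqrt d)$. Otherwise some unit vector $w$ supported on these indices would have $Kw\perp V_t$. This would give $1/(2\ell)\le\|Kw\|=\|\Pi Kw\|<1/(2\ell)$, which is impossible.

Hence at least $d-t$ coordinates of $Kg$ have modulus at least $\zeta^2$. By Lemma 12, on these coordinates

$$|y_i-x_i^*|\ge\zeta^2|h|-O(h^2)\ge\tfrac12\zeta^8\gamma_t>2\ell\zeta^9\gamma_t.$$

So $y$ and $x^*$ cannot both lie within $\zeta^9\gamma_t$ of $\hat x_t$. This settles $\mathsf E_t$.

Since $|\phi_i'''|\ge1/\ell$, the diagonal matrix $\nabla^2f(y)-\nabla^2f(x^*)$ has at least $d-t\ge2j-1$ entries of modulus greater than $2\zeta^9\gamma_t$. Weyl's inequality gives

$$2\zeta^9\gamma_t<\sigma_{2j-1}\big(\nabla^2f(y)-\nabla^2f(x^*)\big)\le\sigma_j\big(H-\nabla^2f(y)\big)+\sigma_j\big(H-\nabla^2f(x^*)\big).$$

This settles $\mathsf F_t$.

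*Event $\mathsf C_t$.* The matrices $PXK\Pi$ and $XK$ differ by a matrix of rank at most $2t+1\le2T-1$. Therefore

$$\|PXK\Pi\|\ge\sigma_{2T}(XK)\ge\zeta^{10}\gamma_{t'}/(2\ell),$$

and typicality gives $\|PXKg\|\ge\zeta^{12}\gamma_{t'}$. Lemma 12 gives $\zeta^{16}\gamma_t\le|h|\le4\zeta^{13}\gamma_{t'}$. Since $\|X\|\le1+\ell$ and $D\Phi$ is $\ell$-Lipschitz,

$$\|P\Phi(y)-P\Phi(x^*)\|\ge|h|\,\zeta^{12}\gamma_{t'}-O(h^2)\ge\tfrac12\zeta^{28}\gamma_t\gamma_{t'}>2\zeta^{29}\gamma_t\gamma_{t'}.$$

This settles $\mathsf C_t$.

**Probability of the bad events.** For a fixed $g$, let $\mathcal B_g$ be the set of matrices in the slice that lie in $\mathcal K'$, belong to the event, and have $g$ typical. By what we just proved, the translates

$$\mathcal B_g+i\zeta\eta\,gg^\top,\qquad0\le i\le\lfloor1/\zeta\rfloor,$$

are disjoint subsets of the slice. By Lemma 11, each has conditional probability at least that of $\mathcal B_g$. So $\mathcal B_g$ has conditional probability at most $\zeta$. Averaging over $g$ proves the claimed bound $2\zeta$.

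Also $\Pr(Q\notin\mathcal K')=1-(1-2\zeta)^{d(d+1)/2}\le d(d+1)\zeta$. The probability that some bad event occurs is thus at most $d(d+1)\zeta+6(T+1)\zeta\le p$.

**Conclusion.** Suppose no bad event occurs. A metric used in round $t$ has the form $H+L$, where $\operatorname{rank}L\le s$ and $H$ was factorized no later than round $t'$. Hence

$$\sigma_{2T}\big(H+L-\nabla^2f(x^*)\big)\ge\sigma_j\big(H-\nabla^2f(x^*)\big)\ge\zeta^9\gamma_{t'}.$$

Lemma 10(ii) gives $\sigma_{2T}(X)\ge\zeta^{10}\gamma_{t'}$, and this also holds for an evaluation call. Since $\mathsf C_t$ does not occur, $\|P\Phi(x^*)\|\ge\zeta^{29}\gamma_t\gamma_{t'}$.

The affine map $P\Psi$ vanishes on $V_t$ and at the newly returned point, so it vanishes on $V_{t+1}$. By Lemma 10(i) and (5),

$$\|P\Phi(x^*)\|=\|P\Psi(x^*)\|\le\tfrac32\operatorname{dist}(x^*,V_{t+1})\le3\gamma_{t+1}.$$

Thus $\gamma_{t+1}\ge\zeta^{30}\gamma_t\gamma_{t'}$, and (2) gives $\zeta^{30}\gamma_t\ge(\zeta^{30}\delta)^{a_t}$ for $t\le T$. Since $\mathsf E_t$ does not occur, $\|\hat x_t-x^*\|\ge\zeta^9\gamma_t\ge(\zeta^{30}\delta)^{a_t}$. ∎
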